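# ON THE OPTIMAL RATE OF DETERMINISTIC QUASI-NEWTON METHODS IN HILBERT SPACE WITH A COMPACT INITIAL ERROR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1979 Frey and Turi [1], building on Bass [2], proposed variable metric methods on a separable Hilbert space which examine the second derivative in $N$ directions per cycle. Their main result (Theorem 4, with a sketched proof) asserts superlinear convergence of the iterates and convergence of the approximate inverse Hessians. A rate for the iterates is given only in dimension $L<\infty$, namely the order $\tau$ defined by

$$\tau^{L/N}-\tau^{L/N-1}-1=0. \tag{1}$$

We supply the missing rate in infinite dimension and show that no deterministic method does essentially better.

Let $H$ be a real, separable, infinite dimensional Hilbert space. We choose its inner product so that the first approximation of the Hessian is $I$. Fix $0<\mu<1<\Lambda$, $M>0$ and a sequence $\kappa_1\ge\kappa_2\ge\dots\ge0$ tending to zero. Let $\mathcal F$ consist of the $C^2$ functionals $f$ with an $M$-Lipschitz Hessian and a minimizer $x^*$ such that

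$$\mu I\le\nabla^2f\le\Lambda I,\qquad \|x^*\|\le1,\qquad s_j(\nabla^2f(x^*)-I)\le\kappa_j\quad(j\ge1).$$

Here $s_j$ is the $j$th singular value. Compactness is required at $x^*$ only. A finite Frobenius-type norm of the initial error, as used in [1], gives $\kappa_j=O(j^{-a})$ for some $a>0$.

A *method* is deterministic and may depend on $\mathcal F$. In each *cycle* it chooses $N\ge1$ points on the basis of the earlier cycles and receives the exact values and gradients there. Let $T(u)$ be the least number of cycles after which some method returns a point within $e^{-u}$ of $x^*$ for every $f\in\mathcal F$.

We determine $T(u)$ for large $u$, up to an absolute factor, for **every** sequence $(\kappa_j)$ and every $N$. Under either of two opposite growth conditions on $\ln(1/\kappa_j)$ we also find the leading constant. For example, with $N$ and $a>0$ fixed:

| $\kappa_j$ | $T(u)$ is asymptotic to |
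|---|---|
| $j^{-a}$ | $u/(a\ln u)$ |
| $\exp(-j^a)$ | $((a+1)u)^{1/(a+1)}$ |
| $\exp(-e^j)$ | $(\ln u)^2/(2N\ln\ln u)$ |

In the first two rows additional directions gain nothing to leading order. In the third they divide the number of cycles by $N$. An order greater than one is attainable throughout $\mathcal F$ exactly when only finitely many $\kappa_j$ are positive. If there are $L$ of them, (1) gives the correct number of cycles to leading order as $L/N\to\infty$.

Superlinear convergence of Broyden-like methods with a compact initial error was proved by Griewank [3]. For linear equations, rates in terms of the singular values go back to Winther [4] and Moret [5]. For nonlinear problems, the classical updates have errors $\exp(-ck\ln k)$ after $k$ steps [6, 7]. Faster rates are known in dimension $L$. Liu, Chen and Luo [8] obtain $(1-N/L)^{k(k-1)/2}$ from $N$ Hessian-vector products per step. Orders of type (1) are proved in [9] with adjoint information and in [10] with exact extreme eigenpairs. These faster rates degenerate as $L\to\infty$. We know of no earlier publication that determines the optimal nonlinear rate for an arbitrary decay of the singular values, or its dependence on $N$.

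Several tools are borrowed. Simultaneous difference quotients appear in [1, 11]. Reusing one Jacobian for many steps is Shamanskii's idea, and its efficiency was studied by Brent [12]. Keeping conjugate directions from one linear system to the next is the augmented conjugate gradient method [13], and Theorem 1 adapts the product bound of [5] to it. Our preconditioner is the Nyström, or symmetric rank-$k$, formula [8, 14]. The lower bounds use resisting oracles [15], and the chain in Theorem 4 is the classical one.

Section 2 contains two facts on linear operators, Section 3 describes the method, and Section 4 proves the upper and lower bounds. We count cycles, not arithmetic operations, and we bound errors, not quotients of successive errors.

## 2. Conjugate directions and low rank corrections

For a finite dimensional subspace $W$, let $\Pi_W$ be the orthogonal projection and $G_W=\Pi_WG|_W$ the compression of an operator $G$.

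Let $\hat A$ and $B$ be self-adjoint with spectra in $[\alpha,\beta]$, where $\alpha>0$, and let $0<\varepsilon<1$. We solve several systems $\hat Ad=b$ in succession. Each right-hand side may depend on the earlier solutions. A subspace $Y$, initially $\{0\}$, is kept throughout. For the current $b$, find $d\in Y$ with

$$w=b-\hat Ad\perp Y. \tag{2}$$

If $\|w\|\le\varepsilon\|b\|$, accept $d$. Otherwise add $B^{-1}w$ to $Y$, at the cost of one product with $\hat A$, and repeat (2). The recursion for conjugate directions in [1, (7)] is one way to compute $d$.

*Theorem 1.* Stop this process at a moment when at most $q$ systems have been started, and let $W\supset Y$. The number of products is at most $t+q$, where the integer $t\ge0$ satisfies

$$\varepsilon^q\le C^{t+q}\prod_{i=1}^ts_i\big((\hat A-B)_W\big). \tag{3}$$

The constant $C\ge1$ depends only on $\alpha$ and $\beta$.

*Proof.* Call a residual $w$ active if $B^{-1}w$ has been added to $Y$. List chronologically all pairs $(w_i,w_i')$, $1\le i\le t$, of consecutive active residuals belonging to the same system. There are at most $t+q$ active residuals.

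The first residual of a system has norm at most $(1+\beta/\alpha)\|b\|$, and every active one has norm greater than $\varepsilon\|b\|$. Telescoping within each system gives

$$\prod_{i=1}^t\frac{\|w_i'\|}{\|w_i\|}\ge\Big(\frac{\varepsilon}{1+\beta/\alpha}\Big)^q. \tag{4}$$

Let $d_i,d_i'$ be the corresponding solutions of (2), and put

$$p_i=\frac{d_i'-d_i}{\|w_i\|},\qquad z_i=\frac{B^{-1}w_i'}{\|w_i'\|}.$$

Both vectors lie in $W$, and $\|z_i\|\le1/\alpha$. Since $\hat Ap_i=(w_i-w_i')/\|w_i\|$ and $w_i'\perp p_i$, we also have $\|p_i\|\le1/\alpha$.

By (2), $w_i'$ is orthogonal to $p_l$ and $B^{-1}w_l$ for $l\le i$, and to $B^{-1}w_l'$ for $l<i$. Hence

$$\langle z_i,(\hat A-B)p_l\rangle=0\quad(l<i),\qquad
|\langle z_i,(\hat A-B)p_i\rangle|\ge\frac{\|w_i'\|}{\beta\|w_i\|}.$$

The matrix of these inner products is triangular, so (4) bounds the modulus of its determinant from below. The norm of the $t$th exterior power of an operator is the product of its first $t$ singular values. The same modulus is therefore at most $\alpha^{-2t}\prod_{i\le t}s_i((\hat A-B)_W)$. This proves (3). ∎

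*Theorem 2.* Let $G$ be self-adjoint on a finite dimensional space, with $\|G\|\le\beta$. Let $V$ be a subspace with $\|G_V^{-1}\|\le1/\gamma$, where $0<\gamma\le1$. Suppose that exactly $v'$ eigenvalues of $G$ have modulus at least $\gamma'$, where $0<\gamma'\le\gamma/2$. Then $r=v'-\dim V$ is nonnegative and

$$s_{r+1}\big(G-GG_V^{-1}\Pi_VG\big)\le C\gamma'/\gamma^2,$$

where $C$ depends only on $\beta$.

*Proof.* Let $F$ be obtained from $G$ by replacing the other eigenvalues by zero. Then $\operatorname{rank}F=v'$ and $\|G-F\|\le\gamma'$. Consequently

$$\|F_V^{-1}\|\le2/\gamma,\qquad \|F_V^{-1}-G_V^{-1}\|\le2\gamma'/\gamma^2.$$

The Schur complement $F-FF_V^{-1}\Pi_VF$ has rank $v'-\dim V$. By these estimates it differs from the Schur complement of $G$ by at most $C\gamma'/\gamma^2$. ∎

## 3. The method

Write $g=\nabla f$, $A=\nabla^2f(x^*)$ and $K=A-I$. From now on $C$ denotes constants depending only on $\mu,\Lambda,M$.

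The method consists of *stages*. A stage has a level $\lambda$ and an integer length $q\ge1$, and we put $\varepsilon=e^{-\lambda}$. It receives a point $x$ with $\|x-x^*\|\le\varepsilon$ and a finite dimensional subspace $V$.

Within a stage, difference quotients can be treated as exact products with one self-adjoint operator. To see this, orthonormalize the directions as they are requested, obtaining $v_1,v_2,\dots$, and evaluate

$$y_i=\frac{g(x+2^{-i}\varepsilon v_i)-g(x)}{2^{-i}\varepsilon}.$$

The base point $x$ stays fixed during the stage. Let $\eta_i$ be the component of $y_i-\nabla^2f(x)v_i$ orthogonal to $v_1,\dots,v_{i-1}$, and define

$$\hat A=\nabla^2f(x)+\sum_i\big(\eta_iv_i^T+v_i\eta_i^T-\langle\eta_i,v_i\rangle v_iv_i^T\big).$$

Since $\|\eta_i\|\le2^{-i-1}M\varepsilon$, we have

$$\|\hat A-A\|\le3M\varepsilon. \tag{5}$$

The vectors $\hat Av_i$ and $y_i$ have the same component orthogonal to $v_1,\dots,v_{i-1}$. The other components of $\hat Av_i$ are known by symmetry from the earlier products. Thus one gradient yields one product with $\hat A$, and $N$ directions known in advance take one cycle. Put $\hat K=\hat A-I$.

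After evaluating $g(x)$, the stage proceeds as follows.

1. Compute $\hat A$ on $V$, using $N$ directions per cycle, and form
$$Z=\hat K\hat K_V^{-1}\Pi_V\hat K .$$
If $V=\{0\}$, put $Z=0$.
2. Let $Q$ be spanned by the eigenvectors of $I+Z$ with eigenvalues outside $[\mu/4,4\Lambda]$. Put $B=I$ on $Q$ and $B=I+Z$ on $Q^\perp$. Compute $\hat A$ on $Q$.
3. Put $x_0=x$. For $i=0,\dots,q-1$, solve $\hat Ad=g(x_i)$ by the process of Section 2 with tolerance $\varepsilon$, and put $x_{i+1}=x_i-d$.
4. Put $W=V+Q+Y$. Return $x_q$ and the subspace $V'$ spanned by the eigenvectors of $\hat K_W$ whose eigenvalues have modulus at least $\sqrt\varepsilon$.

Directions that are already known are thus measured again in parallel, while new ones are found one at a time. We shall see that the work of finding them can be charged to the growth of $V$, so it is paid only once along a sequence of stages.

## 4. Convergence rates and their optimality

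Put

$$\ell_j=\max\{1,\ln(1/\kappa_j)\},\qquad n(\lambda)=\#\{j:\ell_j<\lambda\},$$

with $\ell_j=\infty$ if $\kappa_j=0$. Then $e^{-\ell_j}\le\kappa_j$, and $s_j(K)\le Ce^{-\ell_j}$ on $\mathcal F$. Let $\lambda_*\ge3$ be a sufficiently large constant depending only on $\mu,\Lambda,M$. Fix an orthonormal basis of $H$, and let $E_d$ be the span of its first $d$ vectors.

*Theorem 3.* Let $f\in\mathcal F$ and $\lambda\ge\lambda_*$. Suppose that $V$ is $\{0\}$, or was returned by a stage with level in $[\lambda_*,\lambda/8]$. Then the stage is well defined and terminates, with

$$\|x_q-x^*\|\le(C\varepsilon)^q\varepsilon\le\varepsilon^{1+q/2},\qquad \dim V\le\dim V'\le n(\lambda). \tag{6}$$

Its number of cycles is at most

$$\frac{\dim V}{N}+4(\dim V'-\dim V)+8q. \tag{7}$$

If $V=\{0\}$, this number is also at most $t+2q$ for an integer $t\ge0$ with

$$\sum_{i=1}^t\min\{\ell_i,\lambda\}\le q\lambda+C(t+q). \tag{8}$$

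*Proof.* By (5), the spectrum of $\hat A$ lies in $[\mu/2,2\Lambda]$. If $w$ is the accepted residual in step 3, then

$$\hat A(x_{i+1}-x^*)=\hat A(x_i-x^*)-g(x_i)+w.$$

When $\|x_i-x^*\|\le\varepsilon$, the right side has norm at most $C\varepsilon\|x_i-x^*\|$. This gives the error bound in (6). Moreover $s_{n(\lambda)+1}(\hat K_W)\le(1+3M)\varepsilon<\sqrt\varepsilon$ for every $W$, so $\dim V'\le n(\lambda)$.

Suppose $V\ne\{0\}$, and let $\varepsilon_-\ge\varepsilon^{1/8}$ belong to the stage that returned it. Applying (5) to both stages shows that the eigenvalues of $\hat K_V$ have modulus at least

$$\sqrt{\varepsilon_-}-6M\varepsilon_-\ge\tfrac12\varepsilon^{1/16}.$$

Thus $Z$ is defined.

Stop step 3 at any moment, form $W$ and $V'$ from the current $Y$, and put $r=\dim V'-\dim V$. Apply Theorem 2 with $G=\hat K_W$, $\gamma=\frac12\varepsilon^{1/16}$ and $\gamma'=\sqrt\varepsilon$. It gives $r\ge0$ and

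$$s_{r+1}\big((\hat A-I-Z)_W\big)\le C\varepsilon^{3/8}. \tag{9}$$

For $V=\{0\}$ this follows directly from the definition of $V'$.

On the part of $Q$ belonging to eigenvalues below $\mu/4$, the Rayleigh quotient of $\hat A-I-Z$ is at least $\mu/4$. On the part belonging to eigenvalues above $4\Lambda$ it is at most $-2\Lambda$. As $Q\subset W$, the minimax principle shows that $(\hat A-I-Z)_W$ has at least $\dim Q$ eigenvalues of modulus at least $\mu/4$. Hence $\dim Q\le r$ by (9). Since $B-I-Z$ has rank at most $\dim Q$, we obtain

$$s_{2r+1}\big((\hat A-B)_W\big)\le C\varepsilon^{3/8}.$$

Let $t$ be as in Theorem 1. If $t>2r$, then (3) yields

$$\varepsilon^q\le C^{t+q}\varepsilon^{3(t-2r)/8}.$$

We may assume $C\le\varepsilon^{-1/8}$, and then $t\le3r+\frac92q$. This bound also holds if $t\le2r$. Since $r\le n(\lambda)$ at every moment, the stage terminates.

The gradients $g(x_i)$ take $q$ cycles. The products in steps 1, 2 and 3 take at most $\lceil\dim V/N\rceil$, $r$ and $t+q$ cycles respectively. Their sum is bounded by (7).

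If $V=\{0\}$, then $Q=\{0\}$ and $B=I$. In this case (8) follows from (3) and $s_i(\hat K_W)\le C\exp(-\min\{\ell_i,\lambda\})$. ∎

Consider levels $\lambda_1,\dots,\lambda_h$ with $\lambda_1\ge\lambda_*$ and $\lambda_{i+1}\ge8\lambda_i$ for $i<h$, and a target $\lambda_{h+1}\ge\lambda_h$. Gradient descent from $0$ reaches the accuracy $e^{-\lambda_1}$ in $C\lambda_1$ cycles. Then run the stages with $q_i=\lfloor2\lambda_{i+1}/\lambda_i\rfloor$, starting with $V=\{0\}$ and passing each returned subspace to the next stage. The middle terms of (7) telescope, so

$$T(\lambda_{h+1})\le C\lambda_1+4n(\lambda_h)+\sum_{i=1}^h\Big(\frac{n(\lambda_i)}N+16\frac{\lambda_{i+1}}{\lambda_i}\Big). \tag{10}$$

We turn to lower bounds. The first expresses that only one unknown direction can be found per cycle.

*Theorem 4.* If $T(u)=k$, then, whatever $N$ is,

$$u\le\ell_1+\dots+\ell_{k+1}+C(k+1). \tag{11}$$

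*Proof.* Put $\beta_j=ce^{-\ell_{j+1}}$, with $c>0$ small in terms of $\mu$ and $\Lambda$. For orthonormal $w_1,\dots,w_{k+1}$ let

$$f(x)=\tfrac12\|x\|^2-\tfrac12\langle w_1,x\rangle+\sum_{j=1}^k\beta_j\langle w_j,x\rangle\langle w_{j+1},x\rangle.$$

The terms with $j<i$ contribute to $K$ an operator of rank at most $i$, and the others an operator of norm at most $2\beta_i$. Thus $s_1(K)\le2\beta_1$ and $s_{i+1}(K)\le2\beta_i$. For small $c$ we get $\frac12I\le A\le2I$ and $f\in\mathcal F$.

Choose $w_i$ after the points of cycle $i$ have been named, orthogonal to all points so far and to the earlier $w_j$. The terms with $j\ge i$ vanish together with their gradients at these points, so the answers do not depend on later choices. Choose $w_{k+1}$ in the same way, and also orthogonal to the returned point.

By the formula for the corner entry of the inverse of a tridiagonal matrix, the error is at least

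$$|\langle w_{k+1},x^*\rangle|=\frac{\beta_1\cdots\beta_k}{2\det(I+K)}\ge2^{-k-2}\beta_1\cdots\beta_k.$$

This proves (11). ∎

The second lower bound expresses that known directions must be measured again as the points approach $x^*$.

*Theorem 5.* Let $j_1,j_2,\dots$ be a finite or infinite sequence of positive integers. Let $\lambda_1\ge\lambda_*$ and $\lambda_{i+1}\ge4j_i\lambda_i$. Suppose that, whenever $j_i\ge2$,

$$j_i\le e^{\lambda_i}\qquad\text{and}\qquad\ell_{Nj_i+2}\le\lambda_i. \tag{12}$$

Then for every method there is an $f\in\mathcal F$ such that, for all $i$, the points of the first $j_1+\dots+j_i$ cycles are farther than $e^{-\lambda_{i+1}}$ from $x^*$. In particular,

$$T(\lambda_{i+1})\ge j_1+\dots+j_i.$$

*Proof.* Put $\varepsilon_i=e^{-\lambda_i}$ and start from $f(x)=\frac12\|x\|^2$. Divide the cycles into blocks of lengths $j_1,j_2,\dots$. We maintain the following property: before block $i$, the closed ball of radius $\varepsilon_i$ about the current minimizer contains no evaluated point, and $f$ is quadratic on it.

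Write $\varepsilon=\varepsilon_i$ and $j=j_i$, and move the origin to the current minimizer. Let $\chi(x)$ be a fixed smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. The $l$th cycle of the block is answered according to

$$f(x)+\chi(x/\varepsilon)P_l(x),\qquad
P_l(x)=-\varepsilon^3\Big(\langle w_1,x\rangle+\sum_{s<l}\langle w_s,x\rangle\langle w_{s+1},x\rangle\Big). \tag{13}$$

Let $z_l$ be the minimizer of (13), and put $z_0=0$. We choose a unit vector $w_l\in E_{Nj+2}$ orthogonal to $z_{l-1}$ and to the points of the first $l$ cycles of the block. There are at most $Nj+1$ conditions, so this is possible. The $w_l$ need not be mutually orthogonal.

No earlier answer changes. Indeed, points of earlier blocks lie outside the ball, and both factors of a newly added product vanish at the earlier points of the present block.

Since $j\le1/\varepsilon$, we have $\|\nabla^2P_l\|\le2\varepsilon^2$. The derivative of order $k\le3$ of the perturbation in (13) therefore has norm at most $C\varepsilon^{4-k}$. Also $\sum_i\varepsilon_i\le2e^{-\lambda_*}$. Hence all the functionals constructed have $M$-Lipschitz Hessians with spectra in $[\mu,\Lambda]\cap[\frac12,2]$.

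In particular $\|z_l\|\le2\varepsilon^3$, so $z_l$ lies where (13) is quadratic. If $A_l$ is the Hessian there, then $A_lz_l=\varepsilon^3w_1$. As $w_{l+1}\perp z_l$, it follows that

$$A_{l+1}(z_{l+1}-z_l)=\varepsilon^3\langle w_l,z_l\rangle w_{l+1}.$$

Using $A_l^{-1}\ge\frac12I$, we obtain inductively

$$\langle w_j,z_j\rangle\ge(\varepsilon^3/2)^j>\varepsilon^{4j}\ge\varepsilon_{i+1}.$$

All points of the block are orthogonal to $w_j$, so they lie outside the closed ball of radius $\varepsilon_{i+1}$ about $z_j$. This ball is contained in $\{\|x\|<\varepsilon/2\}$. The required property thus holds for the next block, with (13) for $l=j$ as the new $f$.

If there are infinitely many blocks, the perturbations converge together with three derivatives. The common point of the nested balls is then the minimizer of the limit. In either case $x^*$ lies in all the balls, and $\|x^*\|\le1$.

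It remains to check the singular values. We have $K=\sum_iK_i$, where $K_i$ is the Hessian of the last polynomial of block $i$. If $j_i=1$, then $K_i=0$. Otherwise $K_i$ has range in $E_{d_i}$, where $d_i=Nj_i+2$, and (12) gives $\|K_i\|\le2\varepsilon_i^2\le2\varepsilon_i\kappa_{d_i}$. The terms with $d_i<k$ have a sum of rank less than $k$. Hence

$$s_k(K)\le\sum_{d_i\ge k}\|K_i\|\le2\kappa_k\sum_i\varepsilon_i\le\kappa_k,$$

and $f\in\mathcal F$. The bound on $T$ follows by letting a method that has already stopped evaluate its returned point in the remaining cycles. ∎

To state the main result we need two quantities. The first is

$$D(u)=\min\{k:\ell_1+\dots+\ell_k\ge u\}.$$

For the second, put $u_0=u$ and

$$u_i=\max\Big\{\lambda>0:\ \lambda\Big(8+\frac{n(\lambda)}N\Big)\le u_{i-1}\Big\},\qquad
R(u)=\sum_{i\ge1,\ u_i\ge1}\frac{u_{i-1}}{u_i}. \tag{14}$$

The maximum exists because $n$ is nondecreasing and continuous from the left. The quantity $D$ measures the cost of finding directions, and $R$ the cost of measuring them again.

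*Theorem 6.* Fix $\mathcal F$ and $N\ge1$.

(a) For all sufficiently large $u$,

$$\tfrac1{25}\big(D(u)+R(u)\big)\le T(u)\le25\big(D(u)+R(u)\big).$$

(b) If all $\kappa_j$ are positive and $\ell_{\lceil aj\rceil}/(j\ell_j)\to0$ for every $a>1$, then $T(u)\sim D(u)$.

(c) If all $\kappa_j$ are positive and $\ell_{\lceil aj\rceil}/(j\ell_j)\to\infty$ for every $a>1$, then

$$T(u)\sim\frac{J(u)}N,\qquad J(u)=\int_{\ell_2+1}^u\frac{n(\lambda)}{\ln n(\lambda)}\,\frac{d\lambda}\lambda .$$

(d) If $\kappa_L>0=\kappa_{L+1}$ and $m=L/N$, then the lower and upper limits of $T(u)/\ln u$ are both $(1+o(1))\,m/\ln m$ as $m\to\infty$, uniformly in the other parameters.

The upper bounds are attained by gradient descent followed by stages of Section 3.

*Proof.* Write $D=D(u)$. We have $u/D\le\ell_D$, hence $n(u/D)<D$. Since $\ell_j\to\infty$, also $u/D\to\infty$.

Theorem 5 with all $j_i=1$ shows that $k=T(u)\to\infty$. By (11),

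$$D\le k+2+C(k+1)/\ell_{k+2}=(1+o(1))T(u). \tag{15}$$

(a) Put $\rho_i=u_{i-1}/u_i$. The definition (14), and its failure for $\lambda$ just above $u_i$, give

$$\rho_i\ge8+n(u_i)/N,\qquad \#\{j:\ell_j\le u_i\}\ge N(\rho_i-8). \tag{16}$$

Moreover, $u_i<\lambda_*$ implies $u_{i-1}<\lambda_*(8+n(\lambda_*)/N)=O(1)$.

For the upper bound, apply (10) with target $u/D$, taking as levels the $u_i$ in $[\lambda_*,u/D)$ in increasing order. The lowest of them is $O(1)$, so the cost is at most $4D+17R(u)+O(1)$. Then run one stage with level $u/D$, $V=\{0\}$ and $q=2D$. By (6) and (7) it reaches $e^{-u}$ in at most $20D$ cycles. Hence

$$T(u)\le24D+17R(u)+O(1).$$

For the lower bound, let $i_0\ge1$ be the first index with $u_i<\lambda_*$ or $\rho_i>e^{u_i}$. For $1\le i<i_0$ put $j_i=\lfloor\rho_i/8\rfloor\ge\rho_i/16$. If $j_i\ge2$, then $N(\rho_i-8)\ge Nj_i+2$, so (16) gives (12) at the level $u_i$. Applying Theorem 5 to these levels in increasing order yields

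$$\sum_{1\le i<i_0}\rho_i\le16\,T(u).$$

To bound the remaining terms of $R(u)$, recall that a sum of numbers at least $2$ does not exceed their product. If $u_{i_0}<\lambda_*$, these terms total at most $u_{i_0-1}=O(1)$.

Otherwise $\rho=\rho_{i_0}>e^{u_{i_0}}>16$, and they total at most $\rho+u_{i_0}\le2\rho$. By (16), the first $\lfloor\rho/2\rfloor$ numbers $\ell_j$ are at most $u_{i_0}$. Their sum is less than $u$, so $D\ge\rho/2$.

In both cases $R(u)\le16T(u)+4D+O(1)$. Together with (15) this gives $D+R(u)\le(21+o(1))T(u)$, and (a) follows.

(b) By (15), only the upper bound is needed. Here $D\to\infty$. Fix $0<\delta\le\frac12$ and put $\lambda=u/(\delta D)$. By the first estimate in (6), a stage with this level and $V=\{0\}$ reaches $e^{-u}$ for some $q=(1+o(1))\delta D$.

We claim that its number $t$ is less than $(1+2\delta)D$ for large $u$. Suppose otherwise. If $\ell_D\le\lambda$, the sum in (8) is at least $u+(t-D)u/D=tu/D$. If $\ell_D>\lambda$, it is at least $(t-D)\lambda\ge tu/D$. Thus

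$$t\,(u/D-C)\le(1+o(1))u,$$

which is impossible because $u/D\to\infty$. Consequently, for large $u$,

$$T(u)\le T(\lambda)+(1+5\delta)D(u). \tag{17}$$

Take $a=3/\delta$ and $j=\lceil D/a\rceil$. For large $u$ the hypothesis gives

$$\lambda\le\ell_D/\delta\le\ell_{\lceil aj\rceil}/\delta\le j\ell_j.$$

Hence $D(\lambda)\le2j\le\delta D(u)$. Iterating (17), we find

$$T(u)\le\frac{1+5\delta}{1-\delta}\,D(u)+O(1).$$

Letting $\delta\to0$ proves (b).

(c) Put $j=n(\lambda)+1$, so that $\ell_j\ge\lambda$. For each $a>1$ and large $\lambda$, the hypothesis gives $\ell_{\lceil aj\rceil}\ge4j\lambda$. Therefore

$$n\big(4\lambda n(\lambda)\big)\sim n(\lambda). \tag{18}$$

It also gives $\ell_{2j}\ge j$ for large $j$, so $n(\lambda)=O(\lambda)$.

Consider increasing levels $\lambda_{i+1}=\rho_i\lambda_i\to\infty$, and put $n_i=n(\lambda_i)$. Suppose that $\rho_i\le4n_i$ and $\ln\rho_i\sim\ln n_i$. By (18), we have $n_{i+1}\sim n_i$ and $J(\lambda_{i+1})-J(\lambda_i)\sim n_i$. Hence, for $\lambda_h\le u<\lambda_{h+1}$,

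$$J(u)\sim\sum_{i<h}n_i,\qquad n_h=o(J(u)). \tag{19}$$

Fix a large $\lambda_1$. With $\rho_i=n_i/\ln n_i$, formulas (10) and (19) give $T(u)\le(1+o(1))J(u)/N$. With $j_i=\lfloor(n_i-2)/N\rfloor$ and $\rho_i=4j_i$, condition (12) holds. Theorem 5 and (19) then give

$$T(u)\ge\sum_{i<h}j_i\sim J(u)/N.$$

(d) For large $\lambda$ we have $n(\lambda)=L$. Let $m$ be large. Use (10) with the constant ratio $\rho=m/\ln m$, and Theorem 5 with the constant $j=\lfloor(L-2)/N\rfloor$ and ratio $4j$. This gives

$$\frac j{\ln(4j)}\le\liminf_{u\to\infty}\frac{T(u)}{\ln u}\le\limsup_{u\to\infty}\frac{T(u)}{\ln u}\le\frac{m+16\rho}{\ln\rho}.$$

Since $m-3\le j\le m$, both outer terms are asymptotic to $m/\ln m$. ∎

The root of (1) satisfies $1/\ln\tau\sim m/\ln m$. Thus (d) recovers (1) to leading order, with the rank of the initial error in place of the dimension. In (c) the same law holds at each accuracy $e^{-\lambda}$, with $n(\lambda)$ in place of $L$.

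The table in Section 1 follows from (b) and (c). For $\ell_j=\exp((\ln j)^b)$, case (b) holds when $0<b<2$ and case (c) when $b>2$. At $b=2$ part (a) applies, but we have not determined the leading constant.

*Corollary.* (i) There is a single method, independent of $u$, that reaches the accuracy $e^{-u}$ on $\mathcal F$ within $5T(u)$ cycles for every large integer $u$. It also produces operators converging to $A^{-1}$ in operator norm, and in every Schatten $p$-norm, $1\le p<\infty$, that is finite on $K$.

(ii) If some $\kappa_j$ is zero, there is a method whose evaluation points converge with R-order greater than one for all $f\in\mathcal F$. If all $\kappa_j$ are positive, then for every method there is an $f\in\mathcal F$ for which the points of cycle $k$ have distance at least $\exp(-e^{o(k)})$ from $x^*$.

*Proof.* (i) For successive large integers $h$, run an optimal method for the largest integer $u$ with $T(u)\le2^h$. At its returned point, compute $\hat A$ on $E_h$ in at most $h+1$ further cycles. Every large integer $u$ is then reached within $(4+o(1))T(u)$ cycles.

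Gradient descent shows that the $h$th returned point has error at most $\exp(-2^h/C)$. By (5), the operator $\Pi_{E_h}(\hat K-K)\Pi_{E_h}$, of rank at most $h$, therefore tends to zero in every Schatten norm. Also $\Pi_{E_h}K\Pi_{E_h}\to K$ in each of the stated norms. Hence $(I+\Pi_{E_h}\hat K\Pi_{E_h})^{-1}\to A^{-1}$ in those norms.

(ii) If $n$ is bounded, use the levels $\lambda_i=8^i\lambda_*$ with $q=16$. By (7), each stage takes a bounded number of cycles. All its evaluation points lie within $2e^{-\lambda_i}$ of $x^*$.

If $n$ is unbounded, apply Theorem 5 with $\lambda_{i+1}=4j_i\lambda_i$ and

$$j_i=\min\Big\{i,\ \max\big\{1,\lfloor(n(\lambda_i)-2)/N\rfloor\big\}\Big\}.$$

Then $j_i\to\infty$ and $j_i\le i$, so $\ln\lambda_{i+1}=o(j_1+\dots+j_{i-1})$. This is the asserted bound. ∎

## Summary

We consider strongly convex functionals on a separable, infinite dimensional Hilbert space whose Hessian is bounded and Lipschitz and differs from the identity at the minimizer by a compact operator. For every prescribed decay of its singular values, we determine up to an absolute factor how many cycles of $N$ simultaneous gradient evaluations a deterministic method needs at high accuracy. A quasi-Newton method attains the bound.

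Under a condition of slow decay, the leading term is found exactly and is independent of $N$. Under a condition of very fast decay, it is found exactly and is proportional to $1/N$. An order of convergence greater than one can be guaranteed precisely when the prescribed bounds force finite rank.
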